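\documentclass[oneside]{amsart}
\usepackage[margin=28mm]{geometry}
\usepackage{amssymb,mathtools,mathrsfs,bm}
\usepackage[colorlinks=true,linkcolor=black,citecolor=blue]{hyperref}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\newcommand\R{\mathbb{R}}
\newcommand\N{\mathbb{N}}
\newcommand\E{\mathbb{E}}
\newcommand\p{\mathbb{P}}
\newcommand\1{\mathbf{1}}
\newcommand\CD{\mathscr{C}}
\newcommand\TV{\mathrm{TV}}
\newcommand\var{\operatorname{Var}}
\newcommand\psk{\psi_{\mathrm{sk}}}
\newcommand\pex{\psi_{\mathrm{ex}}}
\newcommand\pht{\psi_{\mathrm{HT}}}
\newcommand\eps{\varepsilon}

\title[A phase transition in the multivariate method of moments]{A phase transition in the critical sample size of the multivariate method of moments}
\author{Claude}
\date{Autonomous unpublished manuscript}

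\begin{document}

\begin{abstract}
We determine how many observations of an $m$-dimensional standard Gaussian vector are needed before the empirical moments of order at most $d$ are jointly close to Gaussian, when $d\to\infty$ and $m$ is arbitrary. The critical sample size is $n_*=\exp(m\psi(d/m))$ for an explicit function $\psi$. Above $n_*^{1+\eps}$ the total variation distance tends to zero, and below $n_*^{1-\eps}$ the convex distance tends to one. The function $\psi$ has two branches, which meet in a corner at $d/m\approx2.26$. Below this ratio the obstruction is the joint skewness of the moment conditions, and above it the obstruction comes from the extreme observations. When $d$ and $m$ are proportional we also find the critical sample size of the chi-square Hermite test, which is exponentially smaller.
\end{abstract}

\maketitle

\section{Introduction}\label{sec:intro}
Inference by the method of moments rests on the approximate normality of a vector of empirical moments. The sample size $n$ that this requires depends on the highest moment order $d$ and on the dimension $m$ of one observation. For standard Gaussian data with $m=1$, Basse-O'Connor and Kramer-Bang~\cite{BK} bounded the error in the convex distance by $Cd^{3/4}(8^d/n)^{1/2}$. They also proved the lower bound $cd^{-3/4}(8^d/n)^{1/2}$ for $n$ beyond an unspecified number $N_d$. They asked whether this cost is due to the number of moment conditions or to the size of the high moments, and concluded in favour of the latter.

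For $m=1$ there are only $d$ moment conditions, so the two effects hardly compete. For multivariate data, as in the Hermite tests of~\cite{AFS}, there are $\binom{m+d}{d}-1$ conditions, and both effects can be exponentially large. In this work we answer the question for all $m$. Theorem~\ref{thm:main} gives the exact exponent of the critical sample size, uniformly in $m$ as $d\to\infty$, and shows that its cause changes at a single ratio $d/m=\alpha_c\approx2.26$. If $d/m<\alpha_c$, the sample has to average out the third moments of all triples of moment conditions. If $d/m>\alpha_c$, it has to cover the tail region in which the polynomials of degree $d$ carry their variance, so that no single observation stands out. Theorem~\ref{thm:HT} gives the corresponding exponent for the chi-square test.

Sharp results in growing dimension were known for a fixed moment order. For $d=2$ the threshold $n\asymp m^3$ is due to Bubeck, Ding, Eldan and R\'acz~\cite{BDER} and to Jiang and Li~\cite{JL}. For moment tensors of fixed order $d$, Mikulincer~\cite{Mik} gave Wasserstein bounds under $n\gg m^{2d-1}$. Kunisky, Moore and Wein~\cite{KMW} found thresholds for low-degree tests in a related model, and De and Kunisky~\cite{DK} recently obtained the total variation threshold for Gaussian data, which is $m^{3d/2}$ for even $d$. Theorem~\ref{thm:main} agrees with this exponent as $d/m\to0$. The second phase is invisible for fixed $d$. In that phase the third moments give the wrong answer: too small just above $\alpha_c$, and too large as $d/m\to\infty$. When $d$ grows one can apply general Berry--Esseen bounds over convex sets, such as that of Rai\v c~\cite{Raic} used in~\cite{BK}, or the recent worst-case optimal bounds of Zhilova~\cite{Zhi}. These can overestimate the sample size by an exponential factor (Remark~\ref{rem:compare}).

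Several ideas in the proofs have precedents. The breakdown of a central limit theorem through extreme terms is familiar from sums of random exponentials~\cite{BBM}, and the tail of the one-dimensional Hermite kernel enters a sampling threshold on the Boolean cube in~\cite{Wei}. Localised integration by parts is a standard route to total variation bounds~\cite{BCP}. A cubic statistic gives the lower bound for $d=2$ in~\cite{BDER}, and a test with convex sublevel sets detects third moments in an example of~\cite{Zhi}.

\subsection{The multivariate Hermite method of moments}
Let $G,G',G_1,G_2,\ldots$ be independent $\mathcal N_m(\bm0,\bm I_m)$ vectors, and let $H_q(x)=(-1)^qe^{x^2/2}\frac{\mathrm d^q}{\mathrm dx^q}e^{-x^2/2}$. The products $h_\beta(x)\coloneqq\prod_{i=1}^mH_{\beta_i}(x_i)/\sqrt{\beta_i!}$, $\beta\in\N_0^m$, are orthonormal for the law of $G$. With $|\beta|=\sum_i\beta_i$, put
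\begin{equation}\label{eq:S}
\Phi\coloneqq(h_\beta)_{1\le|\beta|\le d},\qquad N\coloneqq\binom{m+d}{d}-1,\qquad \bm S_n\coloneqq\frac1{\sqrt n}\sum_{k=1}^n\Phi(G_k)\in\R^N,
\end{equation}
and let $\bm Z\sim\mathcal N_N(\bm0,\bm I_N)$. For $m=1$ this is the statistic of~\cite{BK}. The ordinary empirical moments of orders $1,\ldots,d$ are an invertible affine image of $\bm S_n$. The two distances in Theorem~\ref{thm:main} are affine invariant, so that theorem also holds for the ordinary moments and the Gaussian vector with the same mean and covariance.

Section~\ref{sec:main} states the results, and Section~\ref{sec:prelim} lists the known facts that we use. The proofs are in Section~\ref{sec:proofs}.

\section{Main Result}\label{sec:main}
We write $d_\TV(\bm X,\bm Y)$, $d_\CD(\bm X,\bm Y)$ and $d_{\mathcal K}(\bm X,\bm Y)$ for the supremum of $|\p(\bm X\in A)-\p(\bm Y\in A)|$ over Borel sets, convex Borel sets and lower orthants, respectively. Thus $d_{\mathcal K}\le d_\CD\le d_\TV$. The Euclidean norm of a vector or tensor is $|\cdot|$, and the operator norm of a matrix is $\|\cdot\|$. For $\alpha>0$ and $p>2$, define
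\begin{align}
\psk(\alpha)&\coloneqq\min_{0<z<1/2}\Big\{-3\alpha\log z-\log(1-z^2)-\tfrac12\log(1-4z^2)\Big\},\label{eq:psk}\\
\lambda_p(\alpha)&\coloneqq\frac1{p-2}\,\min_{0<z<1/(p-1)}\Big\{-p\alpha\log z-\frac p2\log(1-z^2)+\log\frac{1+z}{1-(p-1)z}\Big\},\label{eq:lambda}\\
\pex(\alpha)&\coloneqq\inf_{p>2}\lambda_p(\alpha).\label{eq:pex}
\end{align}
For $d=\alpha m$, the number $e^{m\psk}$ is the exponential order of $|\E\Phi(G)^{\otimes3}|^2$, which is Mardia's skewness~\cite{Mar} of $\Phi(G)$. The number $e^{m\lambda_p}$ is the exponential order of the sample size at which the Lyapunov ratio $n^{1-p/2}\E|\Phi(G)|^p$ equals one.

\begin{theorem}\label{thm:main}
Let $\bm S_n$ be given by~\eqref{eq:S} and let $\eps\in(0,1)$.

\noindent\underline{Transition:} The equation $\psk(\alpha)=\pex(\alpha)$ has a smallest positive solution $\alpha_c$, and $\alpha_c>2$. Define
\[
\psi(\alpha)\coloneqq\begin{cases}\psk(\alpha),&\alpha\le\alpha_c,\\ \pex(\alpha),&\alpha\ge\alpha_c,\end{cases}
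\qquad n_*\coloneqq\exp\big(m\,\psi(d/m)\big).
\]
The right derivative of $\psi$ at $\alpha_c$ is strictly larger than the left derivative.

\noindent\underline{Upper bound:} There are $c>0$ and $d_0$, depending only on $\eps$, such that
\[
d_\TV(\bm S_n,\bm Z)\le n^{-c}\qquad\text{for all } d\ge d_0,\ m\ge1\text{ and }n\ge n_*^{1+\eps}.
\]

\noindent\underline{Lower bound:} As $d\to\infty$,
\[
d_\CD(\bm S_n,\bm Z)\to1\qquad\text{uniformly in } m\ge1\text{ and }1\le n\le n_*^{1-\eps}.
\]
\end{theorem}

Above $n_*$, every acceptance region can therefore be calibrated by the Gaussian law. Below $n_*$, some convex region has nominal acceptance probability close to one and true acceptance probability close to zero. The theorem locates the threshold up to a factor $n_*^{o(1)}$, and does not describe what happens inside that window.

\begin{remark}\label{rem:compare}
(I) Numerically, $\alpha_c\approx2.26$. This value, and the values for $m=d$ quoted in this section, are evaluations of the formulas and play no part in the proofs.

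(II) As $\alpha\to0$ we have $\psi(\alpha)\sim\frac32\alpha\log(1/\alpha)$, so $n_*=N^{3/2+o(1)}$. As $\alpha\to\infty$ we have $\psi(\alpha)\sim2\alpha$, so $n_*=e^{(2+o(1))d}$. In the same limit $\psk(\alpha)\sim\alpha\log8$. The factor $8^d$ of~\cite{BK} thus belongs to the skewness branch, at a ratio $d/m$ where that branch does not determine the threshold. This is consistent with the lower bound of~\cite{BK}, which concerns only $n\ge N_d$.

(III) By~\cite[Thms~1.1 \& 1.2]{Zhi}, $d_\CD(\bm S_n,\bm Z)\le C(\E|\Phi(G)|^p)^{1/(p-2)}n^{-1/2}$ for $3\le p\le4$. This gives the sufficient exponent $\min_{3\le p\le4}\lambda_p$ for the convex distance, which is sharp when the infimum in~\eqref{eq:pex} happens to be attained in $[3,4]$. It requires $N^{2+o(1)}$ observations as $\alpha\to0$, and $8^{(1+o(1))d}$ as $\alpha\to\infty$. For $m=d$ it requires about $38^d$ observations, whereas $n_*\approx30.2^d$.
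\end{remark}

\subsection{The Hermite test}\label{sec:HT}
The Hermite test compares $R_n^{\mathrm{HT}}\coloneqq|\bm S_n|^2$ with $R\sim\chi^2(N)$. In~\cite{BK} its error is controlled through $d_{\mathcal K}(R_n^{\mathrm{HT}},R)\le d_\CD(\bm S_n,\bm Z)$. When $d$ and $m$ are proportional, the test becomes valid exponentially earlier than this inequality suggests. Put
\[
\psi_0(\alpha)\coloneqq(1+\alpha)\log(1+\alpha)-\alpha\log\alpha,\qquad
\pht(\alpha)\coloneqq\inf_{2<p\le4}\Big\{\lambda_p(\alpha)-\frac{p\,\psi_0(\alpha)}{2(p-2)}\Big\}.
\]

\begin{theorem}\label{thm:HT}
For every $\alpha>0$ we have $\pht(\alpha)<\psi(\alpha)$. Suppose that $m\to\infty$, $d/m\to\alpha\in(0,\infty)$ and $m^{-1}\log n\to\nu\in(0,\infty)$.

\noindent{\rm(a)} If $\nu>\pht(\alpha)$, then $d_{\mathcal K}(R_n^{\mathrm{HT}},R)\to0$.

\noindent{\rm(b)} If $\nu<\pht(\alpha)$, then $|R_n^{\mathrm{HT}}-N|/\sqrt N\to\infty$ in probability.
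\end{theorem}

For $m=d$ there are about $4^d$ moment conditions. The Hermite test needs about $9.5^d$ observations, and the Gaussian approximation of the whole vector needs about $30.2^d$.

\section{Preliminaries}\label{sec:prelim}
\emph{Hermite polynomials.} We have $\partial_ih_\beta=\sqrt{\beta_i}\,h_{\beta-e_i}$. For complex $|\zeta|<1$, Mehler's formula reads
\begin{equation}\label{eq:mehler}
\mathcal M_\zeta(x,y)\coloneqq\sum_\beta\zeta^{|\beta|}h_\beta(x)h_\beta(y)=(1-\zeta^2)^{-m/2}\exp\Big(\frac{\zeta|x+y|^2}{4(1+\zeta)}-\frac{\zeta|x-y|^2}{4(1-\zeta)}\Big).
\end{equation}
We identify $a\in\R^N$ with the polynomial $\langle a,\Phi\rangle$, so that $O(m)$ acts orthogonally on $\R^N$. Let $m\ge3$. The span of $\{h_\beta:|\beta|=q\}$ is the orthogonal sum of irreducible subspaces $V_{q,\ell}$, where $\ell\ge0$ runs through $q,q-2,\ldots$, and $V_{q,\ell}$ is a copy of the spherical harmonics of degree $\ell$. On it, the operator $\mathcal C\coloneqq\sum_{i<j}\mathcal C_{ij}$, with $\mathcal C_{ij}\coloneqq-(x_i\partial_j-x_j\partial_i)^2$, acts as multiplication by $\ell(\ell+m-2)$. Its dimension $D_\ell=\frac{2\ell+m-2}{m-2}\binom{\ell+m-3}{\ell}$ satisfies $D_\ell\le D_{\ell+1}\le mD_\ell$. See~\cite{DX} for these facts.

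\emph{The Gaussian norm.} Let $J(s)\coloneqq(s-1-\log s)/2$, the large deviation rate of $|G|^2/m$. Chernoff's bound and Stirling's formula for the chi-square density give, for $s\ge1$,
\begin{equation}\label{eq:chi}
\frac{c}{ms}\,e^{-mJ(s)}\le\p(ms\le|G|^2\le ms+1)\le\p(|G|^2\ge ms)\le e^{-mJ(s)}.
\end{equation}

\emph{Integration by parts.} For a bounded Lipschitz vector field $u$ on a Euclidean space, let $\delta(u)(x)=\langle x,u(x)\rangle-\operatorname{div}u(x)$. Under the standard Gaussian measure, for bounded Lipschitz $f$ (see~\cite[Prop.~1.3.1]{Nua}),
\begin{equation}\label{eq:ibp}
\E\langle\nabla f,u\rangle=\E[f\,\delta(u)],\qquad\E[\delta(u)^2]\le\E|u|^2+\E|\nabla u|^2.
\end{equation}

\emph{Random matrices.} Let $Y$ be a sum of independent positive semidefinite $N\times N$ matrices of norm at most $w$, with $\E Y\succeq\frac12\bm I_N$. By~\cite[Thm~5.1.1]{Tro},
\begin{equation}\label{eq:chernoff}
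\E\|Y\|\le2\|\E Y\|+w\log N,\qquad\p\big(\lambda_{\min}(Y)\le\tfrac14\big)\le Ne^{-1/(16w)}.
\end{equation}
For symmetric $v\times v$ matrices $T_i$ and independent standard normal $Z_i$, by~\cite[Thm~4.1.1]{Tro},
\begin{equation}\label{eq:khintchine}
\E\Big\|\sum_iZ_iT_i\Big\|\le\Big(2\log(2v)\Big\|\sum_iT_i^2\Big\|\Big)^{1/2}.
\end{equation}

\emph{Sums of independent variables.} Let $\xi_1,\ldots,\xi_n$ be i.i.d.\ and centred, with sum $\Xi$. The inequalities of von Bahr--Esseen and Rosenthal state that $\E|\Xi|^q\le2n\E|\xi_1|^q$ for $1\le q\le2$, and $\E|\Xi|^q\le C_q((n\E\xi_1^2)^{q/2}+n\E|\xi_1|^q)$ for $q\ge2$. With $Q(\xi,w)\coloneqq\sup_x\p(x\le\xi\le x+w)$, the Kolmogorov--Rogozin inequality states that $Q(\Xi,w)\le C(n(1-Q(\xi_1,w)))^{-1/2}$. See~\cite[Ch.~2]{Pet}.

\section{Proofs}\label{sec:proofs}
Throughout, $\alpha=d/m$, $b\coloneqq m+d$ and $L\coloneqq\log n_*=m\psi(\alpha)$. We usually omit the argument $\alpha$. The constants $c,C$ may depend on $\eps$ and, where one is assumed, on an upper bound $A$ for $\alpha$. They never depend on $n,m,d$.

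\subsection{Proof of the transition in Theorem~\ref{thm:main}}
For $s\ge0$ and $0<z<1$, let
\[
\kappa_z(s)\coloneqq-\alpha\log z-\tfrac12\log(1-z^2)+\frac{zs}{1+z},\qquad\kappa(s)\coloneqq\min_{0<z<1}\kappa_z(s).
\]
Then $\kappa_z(s)$ is strictly convex in $\log z$, and $\kappa$ is concave and strictly increasing. For $p\ge2$ and $z<1/(p-1)$, the function $p\kappa_z-2J$ is maximal at the point $s>1$ given by
\begin{equation}\label{eq:psz}
1-\frac1s=\frac{pz}{1+z},
\end{equation}
and its maximum is the expression in braces in~\eqref{eq:lambda}. At the $z$ which minimises that expression we have $\partial_z\kappa_z(s)=0$, and hence $\kappa_z(s)=\kappa(s)$. Since $\kappa\le\kappa_z$, it follows that
\begin{equation}\label{eq:saddle}
\max_{s>0}\{p\kappa(s)-2J(s)\}=\begin{cases}(p-2)\lambda_p,&p>2,\\2\psi_0,&p=2.\end{cases}
\end{equation}
The maximiser $s_p>1$ is unique and continuous in $p$. The left side of~\eqref{eq:saddle} is convex in $p$, so the sublevel sets of $p\mapsto\lambda_p$ are intervals.

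Let $\sigma(p)\coloneqq\frac p{p-2}\log(p-1)=2\sum_{j\ge0}\frac{(1-2/p)^{2j}}{2j+1}$, which increases from $2$ to $\infty$ on $(2,\infty)$. From~\eqref{eq:lambda} and~\eqref{eq:saddle},
\begin{equation}\label{eq:lambdabounds}
\lambda_p\ge\max\Big\{\alpha\sigma(p),\frac{p\,\kappa(1)}{p-2}\Big\},\qquad\lim_{\alpha\to\infty}\frac{\lambda_p(\alpha)}\alpha=\sigma(p).
\end{equation}
In particular the infimum in~\eqref{eq:pex} is attained, and $\pex(\alpha)/\alpha\to2$ as $\alpha\to\infty$.

\begin{lemma}\label{lem:transition}
The transition statement of Theorem~\ref{thm:main} holds. For $\alpha\le\alpha_c$ we have $\pex=\min_{p\ge3}\lambda_p\le\psk<\lambda_3$. For $\alpha\ge\alpha_c$ we have $\psk\le\lambda_p$ for all $p\ge3$.
\end{lemma}

\begin{proof}
For $p=3$ and the same $z$, the braces in~\eqref{eq:lambda} exceed those in~\eqref{eq:psk} by $\frac12\log\frac{(1+z)(1+2z)}{(1-z)(1-2z)}$. Hence $\lambda_3>\psk$ everywhere. The minimisers $\sqrt w$ in~\eqref{eq:psk} and $z$ in~\eqref{eq:lambda} are determined by
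\begin{equation}\label{eq:stationary}
3\alpha=\frac{2w}{1-w}+\frac{4w}{1-4w},\qquad\alpha=\frac{z^2}{1-z^2}+\frac z{(1+z)(1-(p-1)z)},
\end{equation}
and the derivatives in $\alpha$ are $\psk'=-\frac32\log w$ and $\lambda_p'=-\frac p{p-2}\log z$.

\emph{The range $\alpha\le2$.} Take $p=6$ and $s=(1+z)/(1-5z)$. As $z<1/5$, we have $(1-z^2)^{-3}\le1+4z^2$, and~\eqref{eq:stationary} gives $zs\le3\alpha/2$ and $s\le1+6\alpha+6\alpha z-6z^2$. Therefore
\begin{align*}
e^{4(\lambda_6-\alpha\lambda_6')}&=s(1-z^2)^{-3}\le1+6\alpha+12\alpha z-6z^2<(1+3\alpha)^2,\\
e^{2(\psk-\alpha\psk')}&=\Big(1+\frac w{1-w}\Big)^2\Big(1+\frac{4w}{1-4w}\Big)\ge1+3\alpha.
\end{align*}
So $(\psk-\lambda_6)/\alpha$ is decreasing. At $\alpha=2$ we have $w=(3-\sqrt3)/6$ and $\psk>5.83$, while the choice $z=2/11$ gives $\lambda_6<5.79$. Thus $\lambda_6<\psk$ on $(0,2]$.

\emph{The range $\alpha\ge2$.} Here $w>1/5$, so $\frac1w-4=\frac{2(1-2w)}{\alpha(1-w)}\le\frac3{2\alpha}$ and $\psk'\le3\log2+\frac9{16\alpha}$. Let $p\ge3$. By~\eqref{eq:stationary} and $1+z<p/(p-1)$, we have $1/z\ge(p-1)(1+\frac1{p\alpha})$. Using $\log(1+x)\ge x/(1+x)$, we get $\lambda_p'\ge\sigma(p)+\frac6{7(p-2)\alpha}$. Since $\sigma(p)\ge3\log2$,
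\[
\lambda_p'-\psk'\ge\frac2\alpha\Big[\big(\sigma(p)-3\log2\big)-\Big(\frac9{32}-\frac3{7(p-2)}\Big)\Big].
\]
Both terms in round brackets increase with $p$. Their values at the endpoints give
\[
\begin{array}{c|ccccc}
p&[3,3.5]&[3.5,3.9]&[3.9,4.4]&[4.4,5.5]&[5.5,\infty)\\\hline
\text{first term}\ge&0&0.058&0.105&0.164&0.284\\
\text{second term}\le&-0.004&0.056&0.103&0.159&0.282
\end{array}
\]
and so $\lambda_p'-\psk'\ge1/(250\alpha)$ for all $p\ge3$.

Let $\widetilde\psi\coloneqq\min_{p\ge3}\lambda_p$, which is concave and hence continuous. We have shown that $\widetilde\psi-\psk$ is negative on $(0,2]$, and that $\widetilde\psi-\psk-\frac1{250}\log\alpha$ is non-decreasing on $[2,\infty)$. So $\widetilde\psi-\psk$ has exactly one zero $\alpha_c>2$, where its right derivative is positive. Wherever $\widetilde\psi<\lambda_3$, we have $\pex=\widetilde\psi$, because the sublevel sets of $p\mapsto\lambda_p$ are intervals. Since $\psk<\lambda_3$, this applies on a neighbourhood of $(0,\alpha_c]$, and all claims follow.
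\end{proof}

We record the size of $L$. By the lemma, $\pex\le\psi\le\lambda_3$. The choice $z=\min\{\alpha,1/4\}$ gives $\lambda_3\le C\alpha\log(2+1/\alpha)$. For $\alpha\le A$ we have $\kappa(1/2)\ge\inf_{0<z<1}(z/4-\alpha\log z)\ge c\alpha\log(2+1/\alpha)$. Together with~\eqref{eq:lambdabounds}, this yields, uniformly in $m$ as $d\to\infty$,
\begin{equation}\label{eq:L}
L\asymp d\log(2+m/d),\qquad\log N\le CL,\qquad L\le Cb,\qquad d^{2/3}\log b=o(L).
\end{equation}
It also yields $c_0=c_0(A)>0$ such that
\begin{equation}\label{eq:c0}
\kappa(1/2)\ge c_0\psi\qquad\text{for }\alpha\le A.
\end{equation}

\subsection{Estimates for the Hermite kernel}
Let $K(x,y)\coloneqq1+\langle\Phi(x),\Phi(y)\rangle$, $K(x)\coloneqq K(x,x)$ and $d'\coloneqq d-2d^{2/3}$.

\begin{lemma}\label{lem:kernel}
{\rm(a)} For all $m,d$, $x\in\R^m$ and $p>2$,
\[
K(x)\le e^{m\kappa(|x|^2/m)},\qquad\E K(G)^{p/2}\le e^{m(p-2)\lambda_p/2},\qquad\E|\langle\Phi(G),\Phi(G')\rangle|^3\le27e^{m\psk}.
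\]
{\rm(b)} If $\alpha\le A$ and $d\ge d_0(A)$, then $K(x)\ge\frac12\exp\big(\frac{d'}d\,m\kappa(|x|^2/m)\big)$ for all $x$.
\end{lemma}

\begin{proof}
(a) The series for $\mathcal M_z(x,x)$ has non-negative terms. Hence $K(x)\le z^{-d}\mathcal M_z(x,x)=e^{m\kappa_z(|x|^2/m)}$ for $0<z<1$. This gives the first bound, and a Gaussian integral gives the second. Now let $|\zeta|=z<1/2$. Since $(G\pm G')/\sqrt2$ are independent standard Gaussian vectors, \eqref{eq:mehler} gives
\begin{align*}
\E|\mathcal M_\zeta(G,G')|^3&=|1-\zeta^2|^{-3m/2}\Big[\Big(1-3\operatorname{Re}\frac\zeta{1+\zeta}\Big)\Big(1+3\operatorname{Re}\frac\zeta{1-\zeta}\Big)\Big]^{-m/2}\\
&=\Big[|1-\zeta^2|\big((1-2z^2)^2-(\operatorname{Re}\zeta)^2\big)\Big]^{-m/2}\le F(z)^m,
\end{align*}
where $F(z)\coloneqq(1-z^2)^{-1}(1-4z^2)^{-1/2}$. Equality holds for $\zeta=z$. By Cauchy's formula, $K(x,y)=\frac1{2\pi i}\oint_{|\zeta|=z}\frac{\mathcal M_\zeta(x,y)}{\zeta^{d+1}(1-\zeta)}\,\mathrm d\zeta$. So the $L^3$ norm of $K(G,G')$ is at most $2z^{-d}F(z)^{m/3}$. Subtracting the constant term and minimising over $z$ gives the third bound.

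(b) Give an integer $q\ge0$ the probability $z^q\sum_{|\beta|=q}h_\beta(x)^2/\mathcal M_z(x,x)$. This law has mean $\mu=\frac{mz^2}{1-z^2}+\frac{z|x|^2}{(1+z)^2}$ and variance $z\,\partial_z\mu\le2\mu/(1-z^2)$. Choose $z$ so that $\mu=d-d^{2/3}$. Then $(1-z^2)^{-1}\le1+A$, and Chebyshev's inequality shows that $[d',d]$ has probability at least $1/2$. Since $\mathcal M_z(x,x)\ge1$,
\[
K(x)\ge\tfrac12z^{-d'}\mathcal M_z(x,x)\ge\tfrac12\big(z^{-d}\mathcal M_z(x,x)\big)^{d'/d}.\qedhere
\]
\end{proof}

The next lemma shows that the skewness is carried by irreducible subspaces of comparable dimension. This is what allows a convex set to detect it. We write $y_V$ for the orthogonal projection of $y$ onto $V$.

\begin{lemma}\label{lem:balanced}
Let $\alpha\le A$ and $d\to\infty$. There is an $O(m)$-invariant subspace $V\subset\R^N$ such that $|\E\,\Phi(G)_V^{\otimes3}|^2\ge e^{m\psk-o(L)}$, and such that every non-zero invariant subspace of $V$ has dimension at least $e^{-o(L)}\dim V$.
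\end{lemma}

\begin{proof}
Let $\gamma$ be the standard Gaussian measure on $\R$. For $0<z<1/2$, define
\[
\omega\coloneqq F(z)^{-1/2}\sum_{a_1,a_2,a_3\ge0}z^{(a_1+a_2+a_3)/2}\Big(\int h_{a_1}h_{a_2}h_{a_3}\,\mathrm d\gamma\Big)\,h_{a_1}\otimes h_{a_2}\otimes h_{a_3}\in L^2(\gamma)^{\otimes3}.
\]
In dimension one, the series for $\mathcal M_z(G,G')$ converges in $L^3$ by hypercontractivity, and $\E\mathcal M_z(G,G')^3=F(z)$. Hence $\omega$ is a unit vector. Its squared coefficients define an exchangeable law for $(a_1,a_2,a_3)$, with $\E a_1=zF'(z)/(3F(z))\ge2z^2$. Choose $z$ so that $m\E a_1=d-d^{2/3}$. Then $z$ is bounded away from $1/2$. As $F$ is even and analytic,
\begin{equation}\label{eq:a4}
\E a_1^4\le(z\partial_z)^4F(z)\le Cz^2\le Cd/m.
\end{equation}

Regard $\Omega\coloneqq\omega^{\otimes m}$ as a unit vector in $L^2(\gamma^{\otimes m})^{\otimes3}$. The squared norms of its components in $V_{q_1,\ell_1}\otimes V_{q_2,\ell_2}\otimes V_{q_3,\ell_3}$ define an exchangeable law for the three pairs $(q_i,\ell_i)$. Here $q_1$ is a sum of $m$ independent copies of $a_1$, so it has mean $d-d^{2/3}$ and variance at most $Cd$.

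Let $\mathcal C_{ij}$ act on the first of the three factors. It involves only the coordinates $i,j$. It preserves the Hermite order $t$ in these two coordinates, and has norm at most $t^2$ on that order. So $|\mathcal C_{ij}\Omega|^2\le Cd/m$ by~\eqref{eq:a4}. Because $\Omega$ is a product over the coordinates, the vectors $\mathcal C_{ij}\Omega-\langle\Omega,\mathcal C_{ij}\Omega\rangle\Omega$ are orthogonal for disjoint pairs $\{i,j\}$. Therefore
\[
\var\big(\ell_1(\ell_1+m-2)\big)=|\mathcal C\Omega-\langle\Omega,\mathcal C\Omega\rangle\Omega|^2\le m^3\cdot Cd/m.
\]
The increments of $\ell\mapsto\ell(\ell+m-2)$ are at least $m-1$, so $\var(\ell_1)\le Cd$.

Let $V$ be the sum of the $V_{q,\ell}$ with $d'\le q\le d$ and $|\ell-\E\ell_1|\le d^{2/3}$. By Chebyshev's inequality, the component of $\Omega$ in $V^{\otimes3}$ has squared norm at least $1/2$ for large $d$. By the definition of $\omega$, this squared norm is at most $F(z)^{-m}z^{3d'}|\E\,\Phi(G)_V^{\otimes3}|^2$. Hence $|\E\,\Phi(G)_V^{\otimes3}|^2\ge\frac12e^{(d'/d)m\psk}$. Finally, $V$ has at most $(d+1)^2$ irreducible summands, and their dimensions differ by a factor of at most $m^{2d^{2/3}}$. This factor is $e^{o(L)}$ by~\eqref{eq:L}.
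\end{proof}

\subsection{Proof of the upper bound in Theorem~\ref{thm:main}}
We first show that a block of the sample smooths test functions almost as well as a Gaussian vector does.

\begin{lemma}\label{lem:score}
Let $\varphi:\R^m\to\R^N$ be smooth with compact support, and write $\varphi_a=\langle a,\varphi\rangle$. Let $l\in\N$, $B\ge1$ and $0<w\le1/\log(3N)$. Assume that, for all unit vectors $a$,
\[
\var(\varphi_a(G))\ge\tfrac12,\qquad\E\big[|\nabla\varphi_a(G)|^2+|\nabla^2\varphi_a(G)|^2\big]\le B,\qquad|\nabla\varphi|^2+|\nabla^2\varphi|^2\le wl.
\]
Put $Y=l^{-1/2}\sum_{k\le l}\varphi(G_k)$. Then there are functions $\theta\in[0,1]$ and $\rho\in\R^N$ of $G_1,\ldots,G_l$ with
\[
\p(\theta\ne1)\le Ne^{-1/(16w)},\qquad\E[\rho\rho^\top]\preceq CB\bm I_N,\qquad\E[\theta\,\nabla f(Y)]=\E[f(Y)\rho]
\]
for all $f\in C_c^\infty(\R^N)$, where $C$ is absolute.
\end{lemma}

\begin{proof}
Let $\nabla Y$ be the $N\times lm$ Jacobian of $Y$ in $(G_1,\ldots,G_l)$, and let $\Gamma=\nabla Y\,\nabla Y^\top$ be the Malliavin matrix. Define the symmetric matrix $\Gamma_2$ by $a^\top\Gamma_2a=l^{-1}\sum_k|\nabla^2\varphi_a(G_k)|^2$. The Gaussian Poincar\'e inequality gives $\E\Gamma\succeq\frac12\bm I_N$. Set $\theta\coloneqq\min\{1,(8\lambda_{\min}(\Gamma)-1)_+\}$ and $\Delta\coloneqq1+\|\Gamma+\Gamma_2\|$. By~\eqref{eq:chernoff}, the bound on $\p(\theta\ne1)$ holds and $\E\Delta\le4B$.

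For a fixed vector $y$, the product rule gives
\[
|\nabla(\Gamma y)|^2\le\frac1{l^2}\sum_{k\le l}\big(|\nabla^2\varphi|\,|\nabla\varphi_y|+|\nabla\varphi|\,|\nabla^2\varphi_y|\big)^2(G_k)\le w\,y^\top(\Gamma+\Gamma_2)y\le\Delta|y|^2.
\]
In particular $|\nabla\theta|^2\le64\Delta$ almost everywhere. Consider the bounded Lipschitz field $u_a\coloneqq\theta\,\nabla Y^\top\Gamma^{-1}a$. Where $\theta>0$, we have $\|\nabla Y^\top\Gamma^{-1}\|^2=\|\Gamma^{-1}\|\le8$. With $y=\Gamma^{-1}a$ held fixed under the derivatives,
\[
\nabla u_a=(\nabla Y^\top y)\otimes\nabla\theta+\theta\,\nabla^2\langle y,Y\rangle-\theta\,\nabla Y^\top\Gamma^{-1}\nabla(\Gamma y).
\]
Since $|\nabla^2\langle y,Y\rangle|^2=y^\top\Gamma_2y$, we obtain $|u_a|^2+|\nabla u_a|^2\le C\Delta|a|^2$. Define $\rho$ by $\langle a,\rho\rangle=\delta(u_a)$. As $\nabla Y\,u_a=\theta a$, the remaining claims follow from~\eqref{eq:ibp}.
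\end{proof}

\begin{proof}[Proof of the upper bound]
\emph{Step 1: truncation.} There is $p_0=p_0(\eps)>2$ such that, for every $\alpha$, some $p\ge p_0$ satisfies $\lambda_p\le(1+\eps/2)\psi$. Indeed, by~\eqref{eq:lambdabounds} one fixed $p$ works for all large $\alpha$. For bounded $\alpha$, the minimiser in~\eqref{eq:pex} is bounded away from $2$ by~\eqref{eq:lambdabounds} and~\eqref{eq:c0}. Fix such a $p$. Since $n\ge n_*^{1+\eps}$, we have $e^{m\lambda_p}\le n^{1-\eps/4}$. If $p>3$, Lemma~\ref{lem:transition} also gives $e^{m\psk}\le n^{1-\eps/4}$.

Let $\eta\coloneqq\eps\min\{1,p_0-2\}/48$ and $M\coloneqq n^{1-\eta}$. By Lemma~\ref{lem:kernel}(a),
\begin{equation}\label{eq:tau}
\tau\coloneqq\E\big[K(G)\1_{\{K(G)>M\}}\big]\le\big(e^{m\lambda_p}/M\big)^{(p-2)/2}.
\end{equation}
Hence $\tau\le n^{-3\eta}$, $n\p(K(G)>M)\le n^{-2\eta}$ and $N=\E K(G)-1\le M$. Let $\chi:[0,\infty)\to[0,1]$ be smooth, equal to $1$ on $[0,1]$ and to $0$ on $[2,\infty)$. Put $\varphi\coloneqq\chi(K/M)\Phi$. Replacing $\Phi$ by $\varphi$ changes $\bm S_n$ with probability at most $n^{-2\eta}$.

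\emph{Step 2: moments.} Let $\mu_j\coloneqq\E\varphi(G)^{\otimes j}$. Bessel's inequality gives $|\mu_1|^2\le\p(K(G)>M)$. The matrix $\bm I_N-\mu_2$ is positive semidefinite with trace at most $\tau$. For $j\ge3$,
\begin{equation}\label{eq:muj}
|\mu_j|^2=\E\langle\varphi(G),\varphi(G')\rangle^j\le(2M)^{j-3}\,\E|\langle\varphi(G),\varphi(G')\rangle|^3.
\end{equation}
If $p>3$, the last expectation is at most $27e^{m\psk}\le27M$. If $p\le3$, it is at most $(\E|\varphi(G)|^3)^2\le(2M)^{3-p}e^{m(p-2)\lambda_p}\le2M$. Moreover $\E\bm Z^{\otimes j}$ vanishes for odd $j$, and has norm at most $C_jN^{j/4}$ for even $j$. With $r\coloneqq\lceil4/\eta\rceil$, we conclude that
\begin{equation}\label{eq:match}
\max_{1\le j<r}n^{1-j/2}|\mu_j-\E\bm Z^{\otimes j}|+n^{1-r/2}\big(\E|\varphi(G)|^r+\E|\bm Z|^r\big)\le Cn^{-\eta/2}.
\end{equation}

\emph{Step 3: smoothness.} The rule for $\partial_ih_\beta$ gives, for $j=1,2$,
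\begin{equation}\label{eq:deriv}
|\nabla^j\Phi(x)|^2\le b^jK(x),\qquad\E|\nabla^j\langle a,\Phi\rangle(G)|^2\le d^j|a|^2.
\end{equation}
Thus $|\nabla^j\chi(K/M)|\le Cb^{j/2}$. By~\eqref{eq:L}, $b=n^{o(1)}$. So for large $d$, Lemma~\ref{lem:score} applies to $\varphi$ with $l=\lfloor n/(3r)\rfloor$, $B=Cb^2$ and $w=n^{-\eta/2}$. Its variance assumption holds by Step~2.

\emph{Step 4: Lindeberg's replacement.} Let $f\in C_c^\infty(\R^N)$ with $|f|\le1$, and let $\bm Z_i$ be independent copies of $\bm Z$, independent of the sample. Put
\[
W_k\coloneqq n^{-1/2}\Big(\sum_{i<k}\varphi(G_i)+\sum_{k<i\le n}\bm Z_i\Big),\qquad f_k(y)\coloneqq\E f(W_k+y).
\]
We claim that $f_k$ is uniformly within $n^{-2}$ of a function $\tilde f_k$ with $|\nabla^j\tilde f_k|\le Cb^r$ for $j\le r$. If $k\le n/2$, then $W_k$ has an independent Gaussian part with covariance at least $\frac12\bm I_N$, and $\tilde f_k=f_k$ satisfies $|\nabla^jf_k|\le(2^jj!)^{1/2}$. If $k>n/2$, then $W_k$ contains $r$ disjoint blocks of $l$ terms $\varphi(G_i)$. Let $(\theta_i,\rho_i)$, $i\le r$, be the independent pairs which Lemma~\ref{lem:score} assigns to these blocks. Set $\tilde f_k(y)\coloneqq\E[\theta_1\cdots\theta_rf(W_k+y)]$, so that $|f_k-\tilde f_k|\le rNe^{-1/(16w)}\le n^{-2}$. For a tensor $T$ of order $j\le r$, one integration by parts in each of $j$ blocks gives
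\[
\langle T,\nabla^j\tilde f_k(y)\rangle=(n/l)^{j/2}\,\E\big[f(W_k+y)\,\langle T,\rho_1\otimes\cdots\otimes\rho_j\rangle\,\theta_{j+1}\cdots\theta_r\big].
\]
By independence, $\E\langle T,\rho_1\otimes\cdots\otimes\rho_j\rangle^2\le(CB)^j|T|^2$. This proves the claim.

Taylor's formula for $\tilde f_k$ at $0$ and~\eqref{eq:match} now give
\[
\Big|\E f\Big(\frac1{\sqrt n}\sum_{k=1}^n\varphi(G_k)\Big)-\E f(\bm Z)\Big|\le\sum_{k=1}^n\Big|\E f_k\Big(\frac{\varphi(G)}{\sqrt n}\Big)-\E f_k\Big(\frac{\bm Z}{\sqrt n}\Big)\Big|\le\frac2n+Cb^rn^{-\eta/2}.
\]
Taking the supremum over $f$, we obtain $d_\TV(\bm S_n,\bm Z)\le n^{-\eta/3}$ for $d\ge d_0(\eps)$.
\end{proof}

\subsection{Proof of the lower bound in Theorem~\ref{thm:main}}
Consider any sequence with $d\to\infty$ and $\log n\le(1-\eps)L$, and now put $\eta\coloneqq\eps/10$. After passing to a subsequence, one of the following three cases holds throughout. In each we find convex sets which contain $\bm Z$ with probability tending to one and $\bm S_n$ with probability tending to zero.

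\medskip\noindent\emph{Case 1: $\alpha\to\infty$.} Then $L\sim2d$, so $\log n\le(2-\eps)d$ eventually. Let $t^2=(1-\eps/4)d$ and $g(x)=e^{tx_1-t^2}$. The squared Hermite coefficients of $g$ form the Poisson law with mean $t^2$. So the vector $a\in\R^N$ of its coefficients of orders $1,\ldots,d$ satisfies $|a|\to1$, and $\langle a,\bm S_n\rangle$ differs from $\Xi\coloneqq n^{-1/2}\sum_k(g(G_k)-\E g(G))$ by $o(1)$ in $L^2$. Choose $q\in(1,2)$ with $q(1-\eps/4)>2-\eps$. By the von Bahr--Esseen inequality,
\[
\E|\Xi|^q\le Cn^{1-q/2}\,\E g(G)^q=C\big(ne^{-qt^2}\big)^{1-q/2}\to0.
\]
So $\langle a,\bm S_n\rangle\to0$ in probability. In this case the roles of $\bm S_n$ and $\bm Z$ are reversed: a slowly shrinking slab $\{y:|\langle a,y\rangle|\le o(1)\}$ contains $\bm S_n$ with probability tending to one and $\bm Z$ with probability tending to zero.

\medskip\noindent\emph{Case 2: $\alpha\le A$ and $\log n\le m\pex-\eta L$.} We first show that, for some $c_1>0$,
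\begin{equation}\label{eq:gap}
\kappa(s)\ge J(s)+c_1\psi\qquad\text{whenever }s\ge1\text{ and }J(s)\le\pex-\eta\psi.
\end{equation}
Choose $z$ with $\kappa(s)=\kappa_z(s)$, and define $p\ge0$ by~\eqref{eq:psz}. If $p\ge2+c_0$, then $p\kappa(s)-2J(s)$ is the expression in braces in~\eqref{eq:lambda}. It is therefore at least $(p-2)\pex\ge(p-2)(J(s)+\eta\psi)$, and so $\kappa(s)-J(s)\ge(1-2/p)\eta\psi$. If $p<2+c_0$, convexity gives $J(s)\le J'(s)(s-1)=\frac p2(\kappa_z(s)-\kappa_z(1))$. Then, by~\eqref{eq:c0} and $J(s)\le\psi$,
\[
\kappa(s)\ge\kappa(1)+(1-c_0/2)J(s)\ge J(s)+c_0\psi/2.
\]
This proves~\eqref{eq:gap}.

We claim that, with probability tending to one, some $k\le n$ satisfies
\begin{equation}\label{eq:outlier}
|G_k|^2\le Cb,\qquad K(G_k)\ge ne^{cL},\qquad\Big|n^{-1/2}\sum_{i\ne k}\langle\Phi(G_i),\Phi(G_k)\rangle\Big|\le b^2\sqrt{K(G_k)}.
\end{equation}
Given $G_k$, the third condition fails with probability at most $b^{-4}$, by Chebyshev's inequality. If $\log n\le c_0L/2$, take $k=1$. Since $m\to\infty$, we have $m/2\le|G_1|^2\le2m$ with probability tending to one, and Lemma~\ref{lem:kernel}(b) and~\eqref{eq:c0} give the second condition.

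Otherwise define $s\ge1$ by $mJ(s)=\log n-2\log b$, and let $E=\{x:ms\le|x|^2\le ms+1\}$. By~\eqref{eq:L} we have $ms\le Cb$, and then~\eqref{eq:chi} gives $cb\le n\p(G\in E)\le b^2$. So with probability tending to one, $E$ contains an observation and every observation in $E$ satisfies the third condition. The second condition holds on $E$ by Lemma~\ref{lem:kernel}(b) and~\eqref{eq:gap}. This proves the claim.

Consider the seminorm $\mathfrak n(y)\coloneqq\sup_{|x|^2\le Cb}|\langle y,\Phi(x)\rangle|/\sqrt{K(x)}$. On the event~\eqref{eq:outlier},
\[
\mathfrak n(\bm S_n)\ge\frac{K(G_k)-1}{\sqrt{nK(G_k)}}-b^2>b^2
\]
for large $d$. By~\eqref{eq:deriv}, the unit vector $(1,\Phi(x))/\sqrt{K(x)}$ is a $\sqrt b$-Lipschitz function of $x$. The Sudakov--Fernique comparison with the process $\sqrt b\,\langle G,x\rangle$ gives $\E\,\mathfrak n(\bm Z)\le Cb^{3/2}$. Thus $\{\mathfrak n\le b^2\}$ is the required convex set.

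\medskip\noindent\emph{Case 3: $\log n>m\pex-\eta L$.} This forces $\alpha<\alpha_c$, so $L=m\psk$. By Lemma~\ref{lem:transition}, $\pex=\lambda_p$ for some $p\ge3$. Put $M\coloneqq ne^{2\eta L}$, so that $e^{m\lambda_p+\eta L}\le M\le e^{(1-8\eta)L}$. By Lemma~\ref{lem:kernel}(a), with $\tau$ as in~\eqref{eq:tau},
\[
n\p(K(G)>M)\le\tau\le e^{-\eta L/2},\qquad\E\big[K(G)^{3/2}\1_{\{K(G)>M\}}\big]\le\sqrt M.
\]
Take $V$ from Lemma~\ref{lem:balanced}, and write
\[
v=\dim V,\qquad X_k=\Phi(G_k)_V,\qquad\chi_k=\1_{\{K(G_k)\le M\}},\qquad\mu_j=\E[\chi_1X_1^{\otimes j}],\qquad T=\mu_3.
\]
Projection onto $V^{\otimes j}$ does not increase norms. So the argument of~\eqref{eq:muj} gives $|\mu_j|^2\le27M^{j-3}e^L$ for $j\ge3$. The truncation changes the third moment tensor by at most $\sqrt M$, and hence $|T|^2=e^{L+o(L)}$. Put $\Sigma\coloneqq|T|^2/\sqrt n$. Then
\begin{equation}\label{eq:small}
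\frac{|T|^2}{\Sigma^2}\le e^{-10\eta L+o(L)},\qquad\frac{|T|^2|\mu_4|}{n\Sigma^2}\le e^{-4\eta L+o(L)},\qquad\frac{|T|^2|\mu_6|}{n^2\Sigma^2}\le e^{-2\eta L+o(L)}.
\end{equation}

Let $(e_i)$ be an orthonormal basis of $V$. Put $T_i=T(e_i,\cdot,\cdot)$, $t=\sum_iT(e_i,e_i,\cdot)$ and $P(y)\coloneqq T(y,y,y)-3\langle t,y\rangle$. Then $\E P(\bm Z_V)^2=6|T|^2=o(\Sigma^2)$. To evaluate $P$ at $Y\coloneqq(\bm S_n)_V$, let $u_k=\chi_kT(X_k,X_k,\cdot)$ and $\bar u=\E u_1$. We have $|\bar u-t|\le|T|\,|\mu_2-\bm I_V|\le\tau|T|$ and $\E|u_1|^2=\sum_i\langle T_i\otimes T_i,\mu_4\rangle\le|T|^2|\mu_4|$. With probability tending to one all $\chi_k$ equal $1$, and then
\begin{align*}
P(Y)={}&n^{-3/2}\sum_{i,j,k\text{ distinct}}T(X_i,X_j,X_k)+3n^{-3/2}\sum_{i\ne j}\langle u_i-\bar u,X_j\rangle\\
&+3\langle\bar u-t-\bar u/n,Y\rangle+n^{-3/2}\sum_k\chi_kT(X_k,X_k,X_k).
\end{align*}
The $X_k$ are independent and centred, with identity covariance on $V$. So the first three terms have second moments at most $C(|T|^2+\E|u_1|^2/n)$. The last term has mean $\Sigma$ and variance at most $n^{-2}|T|^2|\mu_6|$. By~\eqref{eq:small}, $P(Y)/\Sigma\to1$ in probability.

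It remains to make this test convex. The tensor $T$ is $O(m)$-invariant, so each eigenspace of the positive semidefinite matrix $\sum_iT_i^2$ is an invariant subspace of $V$. The trace of this matrix is $|T|^2$. Lemma~\ref{lem:balanced} therefore gives $\|\sum_iT_i^2\|\le e^{o(L)}|T|^2/v$. Put $\varrho\coloneqq e^{\eta L}|T|/\sqrt v$. By~\eqref{eq:khintchine}, the convex set $\mathcal A\coloneqq\{y\in V:\|T(y,\cdot,\cdot)\|\le\varrho\}$ contains $\bm Z_V$ with probability tending to one. The function
\[
f(y)\coloneqq P(y)+3\varrho\,(|y|^2-v)
\]
has Hessian $6T(y,\cdot,\cdot)+6\varrho\bm I_V$, so it is convex on $\mathcal A$.

The added term is negligible under both laws. Clearly $|\bm Z_V|^2-v=O_\p(\sqrt v)$. In $|Y|^2$, the off-diagonal sum has mean zero and variance at most $2v$. The truncated diagonal sum $n^{-1}\sum_k\chi_k|X_k|^2$ has mean in $[v-\tau,v]$ and variance at most $Mv/n$. Hence $|Y|^2-v=O_\p(e^{\eta L}\sqrt v)$. Since $\varrho\,e^{\eta L}\sqrt v=e^{2\eta L}|T|=o(\Sigma)$, we get $f(\bm Z_V)/\Sigma\to0$ and $f(Y)/\Sigma\to1$ in probability. Thus $\{y\in\R^N:y_V\in\mathcal A,\ f(y_V)\le\Sigma/2\}$ is the required convex set. This completes the proof of Theorem~\ref{thm:main}.\qed

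\subsection{Proof of Theorem~\ref{thm:HT}}
Let $\pex=\lambda_p$. If $p\le4$, then $\pht<\lambda_p$ by definition. If $p>4$, the convexity of~\eqref{eq:saddle} on $[2,p]$ gives $\pht\le\lambda_4-\psi_0\le\lambda_p-2\psi_0/(p-2)$. In both cases $\pht<\pex\le\psi$.

From now on all functions are evaluated at the limiting ratio $\alpha$. By continuity this changes the exponents below by $o(m)$. Note that $N=e^{m\psi_0+o(m)}$. Write $X_k=\Phi(G_k)$ and $R_n^{\mathrm{HT}}-N=U+W$, where
\[
U\coloneqq\frac2n\sum_{k=1}^n\langle X_k,Y_{k-1}\rangle,\qquad Y_k\coloneqq\sum_{i\le k}X_i,\qquad W\coloneqq\frac1n\sum_{k=1}^n(|X_k|^2-N).
\]
We always have $\E U^2\le2N$.

\emph{Part (a).} We follow the usual martingale approach to quadratic forms; compare~\cite{PS}. By Lemma~\ref{lem:kernel}(a), there is $p\in(2,4]$ with $\Lambda\coloneqq n^{1-p/2}N^{-p/4}\E|X_1|^p\to0$. The von Bahr--Esseen inequality gives $\E|W/\sqrt N|^{p/2}\le C\Lambda$. The same decomposition, applied to the first $k$ terms, gives $\E\big||Y_k|^2-kN\big|\le Cn\sqrt N$ for $k\le n$. So the conditional variances of the martingale $U$ add up to $4n^{-2}\sum_k|Y_{k-1}|^2=2N(1+o_\p(1))$. Rosenthal's inequality, applied conditionally on $X_k$, gives
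\[
\sum_{k=1}^n\E\Big|\frac{\langle X_k,Y_{k-1}\rangle}{n\sqrt N}\Big|^p\le\frac{Cn}{n^pN^{p/2}}\Big(n^{p/2}\E|X_1|^p+n(\E|X_1|^p)^2\Big)\le C(\Lambda+\Lambda^2).
\]
By the martingale central limit theorem~\cite[Cor.~3.1]{HH}, $(R_n^{\mathrm{HT}}-N)/\sqrt{2N}$ converges in law to $\mathcal N(0,1)$. So does $(R-N)/\sqrt{2N}$, and (a) follows.

\emph{Part (b).} It suffices to show that $|W|/\sqrt N\to\infty$ in probability. Let $\bar s>1$ solve $J(\bar s)=\nu$, and recall the maximisers $s_p$ in~\eqref{eq:saddle}.

Suppose first that $\bar s<s_2$, and fix $s\in(\bar s,s_2)$. By~\eqref{eq:chi}, $\max_k|G_k|^2\le ms$ with probability tending to one. By Lemma~\ref{lem:kernel}(a) and Laplace's method,
\[
\E\big[K(G)\1_{\{|G|^2\le ms\}}\big]\le\exp\Big(m\max_{t\le s}(\kappa(t)-J(t))+o(m)\Big)=o(N),
\]
because $\kappa-J$ attains its maximum $\psi_0$ only at $s_2$. Hence $W/N\to-1$ in probability.

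Suppose now that $\bar s\ge s_2$. We claim that
\begin{equation}\label{eq:fluct}
2\kappa(s)-J(s)>\nu+\psi_0\qquad\text{for some }s\in(1,\bar s).
\end{equation}
By continuity it is enough to check the inequality at $\min\{\bar s,s_4\}$. At $s_4$ the left side equals $\lambda_4\ge\pht+\psi_0>\nu+\psi_0$. If $\bar s<s_4$, then $\bar s=s_p$ for some $p\in[2,4)$. In that case~\eqref{eq:saddle} and $\nu<\pht$ give $p(\kappa(\bar s)-\psi_0/2)-2\nu>(p-2)\nu$, which is the inequality at $\bar s$.

Take $s$ from~\eqref{eq:fluct} and let $w\coloneqq\frac12\min_{|x|^2\ge ms}|\Phi(x)|^2$. By Lemma~\ref{lem:kernel}(b), $w\ge e^{m\kappa(s)-o(m)}$. By~\eqref{eq:chi}, $\p(|X_1|^2\ge2w)\ge e^{-mJ(s)-o(m)}$. Also $\p(|X_1|^2<w)\to1$, by Lemma~\ref{lem:kernel}(a) and since $\kappa$ is strictly increasing. An interval of length $w$ misses $[0,w)$ or $[2w,\infty)$, so $1-Q(|X_1|^2,w)\ge e^{-mJ(s)-o(m)}$. For fixed $t>0$, the Kolmogorov--Rogozin inequality now gives
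\[
\p\big(|W|\le t\sqrt N\big)\le C\Big(1+\frac{tn\sqrt N}w\Big)e^{-m(\nu-J(s))/2+o(m)}.
\]
This tends to zero by $J(s)<\nu$ and~\eqref{eq:fluct}.\qed

\begin{thebibliography}{99}
\bibitem{AFS} D. Amengual, G. Fiorentini and E. Sentana, Multivariate Hermite polynomials and information matrix tests, \emph{Econometrics and Statistics} (2024).
\bibitem{BCP} V. Bally, L. Caramellino and G. Poly, Regularization lemmas and convergence in total variation, arXiv:1907.12328 (2019).
\bibitem{BK} A. Basse-O'Connor and D. Kramer-Bang, Exponential dimensional dependence for Gaussian approximation in generalised method of moments, arXiv:2502.17431 (2025).
\bibitem{BBM} G. Ben Arous, L. V. Bogachev and S. A. Molchanov, Limit theorems for sums of random exponentials, \emph{Probab. Theory Related Fields} 132 (2005), 579--612.
\bibitem{BDER} S. Bubeck, J. Ding, R. Eldan and M. Z. R\'acz, Testing for high-dimensional geometry in random graphs, \emph{Random Structures Algorithms} 49 (2016), 503--532.
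\bibitem{DK} D. De and D. Kunisky, Statistical-to-computational gaps in central limit theorems for high-dimensional tensors, arXiv:2611.15803 (2026).
\bibitem{DX} C. F. Dunkl and Y. Xu, \emph{Orthogonal Polynomials of Several Variables}, 2nd ed., Cambridge University Press, 2014.
\bibitem{HH} P. Hall and C. C. Heyde, \emph{Martingale Limit Theory and Its Application}, Academic Press, 1980.
\bibitem{JL} T. Jiang and D. Li, Approximation of rectangular beta-Laguerre ensembles and large deviations, \emph{J. Theoret. Probab.} 28 (2015), 804--847.
\bibitem{KMW} D. Kunisky, C. Moore and A. S. Wein, Tensor cumulants for statistical inference on invariant distributions, arXiv:2404.18735 (2024).
\bibitem{Mar} K. V. Mardia, Measures of multivariate skewness and kurtosis with applications, \emph{Biometrika} 57 (1970), 519--530.
\bibitem{Mik} D. Mikulincer, A CLT in Stein's distance for generalized Wishart matrices and higher order tensors, arXiv:2002.10846 (2020).
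\bibitem{Nua} D. Nualart, \emph{The Malliavin Calculus and Related Topics}, 2nd ed., Springer, 2006.
\bibitem{PS} H. Peng and A. Schick, Asymptotic normality of quadratic forms with random vectors of increasing dimension, \emph{J. Multivariate Anal.} 164 (2018), 22--39.
\bibitem{Pet} V. V. Petrov, \emph{Limit Theorems of Probability Theory}, Oxford University Press, 1995.
\bibitem{Raic} M. Rai\v c, A multivariate Berry--Esseen theorem with explicit constants, \emph{Bernoulli} 25 (2019), 2824--2853.
\bibitem{Tro} J. A. Tropp, An introduction to matrix concentration inequalities, \emph{Found. Trends Mach. Learn.} 8 (2015), 1--230.
\bibitem{Wei} T. Weinberger, Subspace uncertainty and sharp sampling thresholds on the Boolean cube, arXiv:2610.12358 (2026).
\bibitem{Zhi} M. Zhilova, Sharp and explicit Berry--Esseen inequalities over convex sets, arXiv:2611.13106 (2026).
\end{thebibliography}

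\end{document}
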